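# Network Greedy Pursuit at Vanishing SNR: Support Recovery with Fewer than $(3+\sqrt{13})\,s\log(N/s)$ Measurements per Node, but Not with More

Claude

*Autonomous unpublished manuscript*

***Abstract*—Network greedy pursuit (NGP) averages estimates over one hop and then forgets everything except $s$ indices. We ask whether it can still learn the support at arbitrarily low signal-to-noise ratio (SNR) on a network of fixed degree. We answer this for directed, locally tree-like, doubly stochastic networks of large degree, with $\alpha s\log(N/s)$ Gaussian measurements per node. If $\alpha<3+\sqrt{13}$, NGP finds almost the whole support of a binary signal, however low the SNR, in $O(\log(1/\mathrm{SNR}))$ exchanges. For arbitrary amplitudes and large $s$, the fraction that it is guaranteed to find is asymptotically $(4+6\alpha-\alpha^2)/(4+6\alpha+\alpha^2)$. If $\alpha>3+\sqrt{13}$, its performance falls to that of random guessing as the SNR vanishes, whatever the number of exchanges. A small change to the messages removes this failure.**

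## I. Introduction

The NGP algorithm of Zaki, Venkitaraman, Chatterjee and Rasmussen [1] is a distributed form of subspace pursuit [2]. A node averages the estimates of its neighbors, keeps the positions of the $s$ largest entries, and refits the values from its own data. Since the averaged values are discarded, noise is never averaged over more than one hop. One would expect NGP on a network of degree $d$ to fail once the SNR is far below $1/d$, however many nodes and iterations are available. Borrowing a term from [3], we call this an *SNR wall*.

We show that the wall is present only when the nodes have many measurements. Our contributions are:

1) A Gaussian recurrence for NGP whose *relative* error is small, uniformly over all iterations and all weak signals.
2) The exact number of measurements at which the wall appears, and the fraction of the support that is guaranteed below it.
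3) A modification, with the same communication cost, that has no wall.

### A. Relation to Prior Work

The convergence theorem of [1] assumes that every node has restricted isometry constant $\delta_{3s}<0.362$ and that $\|\mathbf x\|>\max_l\|\mathbf e_l\|$. The convergence theorems for distributed hard thresholding pursuit [4] also need the signal to exceed the local noise. The methods of [5] and [6] pool information from the whole network, but they exchange measurement matrices or dense gradients.

The closest low-SNR results are those of Amiraz, Krauthgamer and Nadler [7], [8], who recover supports from short messages at SNRs where a single machine fails. Their networks are stars. The degree of the center grows as the SNR falls, and the guarantees impose a lower bound on the SNR. We know of no earlier guarantee for a distributed greedy pursuit with sparse messages in which the degree is fixed and the SNR tends to zero.

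Majority rules are known to aggregate weak opinions on trees and other networks [9], [10]. Those rules retain a sign, whereas NGP discards signs, and its amplification turns out to act through the variance of the noise. Our reduction to a recursion on distributions is the density evolution method of coding theory [11].

### B. System Model, notations and preliminaries

Node $l$ observes $\mathbf y_l=\mathbf A_l\mathbf x+\mathbf e_l\in\mathbb R^M$. All entries of the matrices $\mathbf A_l$ and vectors $\mathbf e_l$ are independent standard normals. The signal $\mathbf x\in\mathbb R^N$ has support $\mathcal S$ of size $s$ and smallest nonzero magnitude $x_{\min}$. We assume $2s+3\le M<N$. Dividing $\mathbf A_l$ and $\mathbf e_l$ by $\sqrt M$ does not change NGP, so the SNR, called SMNR in [1], is $\|\mathbf x\|^2$.

Every row and column of the network matrix $\mathbf H$ has $d$ entries equal to $1/d$, and zeros elsewhere. Node $l$ listens to $\mathcal N_l=\{r:h_{l,r}>0\}$. It is *tree-like to depth $k$* if the walks of length at most $k$ from $l$, each step going from a node to one it listens to, all end at distinct nodes. **Statements about iteration $k$ refer to such a node.**

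For example, take a connected $2d$-regular graph of girth above $2k$ and orient it along an Euler tour. Every node then qualifies, and $(2d)^{O(k)}$ nodes suffice [12]. If $\mathbf H$ is an average of $d$ random $L\times L$ permutation matrices, a given node has such a neighborhood with probability $1-O(d^{2k}/L)$.

We fix an arbitrary $B>0$ and study the low-SNR range
$$\mathbf u\triangleq\sqrt d\,\mathbf x,\qquad \|\mathbf u\|\le B.$$
Positive constants $c,C$ may depend on $M,N,s,B$ and on tolerances, but never on $d$, $k$ or $\mathbf x$. The set $\texttt{supp}(\mathbf z,s)$ indexes the $s$ largest magnitudes in $\mathbf z$, with ties broken at random.

Put $\bar p=s/N$ and $\lambda=\log(N/s)$. The *asymptotic regime* means that $N\to\infty$, that $s\le N^\gamma$ for a fixed $\gamma<1$, and that $M/(s\lambda)\to\alpha\in[0,\infty]$. Define
$$\kappa=\frac12+\frac3\alpha+\frac2{\alpha^2}.$$
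Then $\kappa>1$ exactly when $\alpha<3+\sqrt{13}$.

For a standard normal $G$, let $Q(z)=\Pr(|G|>z)$. The function $Q(z)e^{z^2/2}$ decreases from $1$ on $[0,\infty)$, and hence
$$\mathbb E(G^2-2\lambda)_+\le2\bar p.\tag{1}$$
Define $t$ by $Q(t)=\lambda\bar p$, so that $t^2\sim2\lambda$.

Section II contains the results and proofs. Section III discusses their consequences and scope, and Section IV concludes.

## II. NGP at Low SNR

We restate the algorithm of [1] in terms of supports.

**Algorithm 1** (NGP at node $l$). Start from $\hat{\mathcal T}_{l,0}=\emptyset$. For $k=1,2,\dots$:

1. Let $\mathbf r$ be the residual of the least-squares fit of $\mathbf y_l$ on the columns in $\hat{\mathcal T}_{l,k-1}$. Propose $\mathcal J=\texttt{supp}(\mathbf A_l^\top\mathbf r,s)$.
2. Send the least-squares fit $\tilde{\mathbf x}_{l,k}$ on $\hat{\mathcal T}_{l,k-1}\cup\mathcal J$, extended by zeros.
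3. Set $\hat{\mathcal T}_{l,k}=\texttt{supp}\big(\sum_r h_{l,r}\tilde{\mathbf x}_{r,k},s\big)$.

Let $\mathbf X^{\mathcal T}$ be the message produced from a support $\mathcal T$ and independent data $(\mathbf A,\mathbf y)$. For a law $\pi$ on supports, let $\mathbf X_1,\dots,\mathbf X_d$ be independent copies of $\mathbf X^{\mathcal T}$, with $\mathcal T\sim\pi$ and signal $\mathbf u/\sqrt d$. Let $F_d(\pi,\mathbf u)$ be the law of $\texttt{supp}(\sum_r\mathbf X_r,s)$.

In the tree below a node, each support depends only on data further down, and different branches are disjoint. The law $\pi_k$ of $\hat{\mathcal T}_{l,k}$ therefore satisfies
$$\pi_{k+1}=F_d(\pi_k,\mathbf u),\qquad\pi_0=\text{the point mass at }\emptyset.$$
This is exact, although every node reuses its data in every iteration.

Write $p_{j,k}=\Pr(j\in\hat{\mathcal T}_{l,k})$. By symmetry, this has a common value $q_k$ for $j\notin\mathcal S$. The *gap* of $j\in\mathcal S$ and the expected recovered fraction are
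$$g_{j,k}=p_{j,k}-q_k,\qquad R_k=\frac1s\sum_{j\in\mathcal S}p_{j,k}.$$

### A. Messages computed from pure noise

**Lemma 1:** Let $\mathbf x=\mathbf 0$, $|\mathcal T|\in\{0,s\}$ and $\mathbf X=\mathbf X^{\mathcal T}$. Then $\mathbb E\|\mathbf X\|^3<\infty$ and $\mathbb E\mathbf X=\mathbf 0$. The matrices $\mathbb E[\mathbf X\mathbf X^\top]$ and $\mathbb E[\mathbf X(\mathbf A^\top\mathbf y)^\top]$ are diagonal, with positive diagonal entries $v_j$ and $\mu_j$, respectively. For $\mathcal T=\emptyset$ these do not depend on $j$.

For $|\mathcal T|=s$, we have $v_j=a$ on $\mathcal T$ and $v_j=b'\triangleq b/(N-s)$ elsewhere, where
$$a=\frac{1+b}{M-s-1},\qquad b=\frac{(M-s)(M-s-2)}{M-2s-1}\,\mathbb E\frac{Y}{(V+Y)^2}.\tag{2}$$
Here $V\sim\chi^2_{M-2s}$, and $Y$ is an independent sum of the $s$ largest of $N-s$ independent $\chi_1^2$ variables. In particular, $a>b'$.

*Proof.* For a fixed set $\mathcal I$ with $|\mathcal I|\le2s$, each entry of $\mathbf A_{\mathcal I}^\dagger\mathbf y$ is a standard normal divided by an independent $\chi$ variable with $M-|\mathcal I|+1\ge4$ degrees of freedom. There are finitely many such sets, so the third moment is finite.

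Negating column $j$ negates only the $j$th entries of $\mathbf X$ and $\mathbf A^\top\mathbf y$. This gives the zero mean and the diagonal form. By permutation symmetry, the diagonals are constant on $\mathcal T$ and on its complement. For $\mathcal T=\emptyset$, positivity follows from $\sum_j\mu_j=\mathbb E\|\mathbf A\mathbf X\|^2>0$.

Now let $|\mathcal T|=s$, and let $\mathbf P$ project onto the span of $\mathbf A_{\mathcal T}$. Then $\boldsymbol\beta=\mathbf X_{\mathcal J}$ is the fit of $\mathbf r=(\mathbf I-\mathbf P)\mathbf y$ on $(\mathbf I-\mathbf P)\mathbf A_{\mathcal J}$, and
$$\mathbf X_{\mathcal T}=\mathbf A_{\mathcal T}^\dagger(\mathbf y-\mathbf A_{\mathcal J}\boldsymbol\beta).$$
Given $\mathbf A_{\mathcal T}$, the pair $(\mathcal J,\boldsymbol\beta)$ is independent of $(\mathbf P\mathbf y,\mathbf P\mathbf A_{\mathcal T^c})$, and its law does not depend on $\mathbf A_{\mathcal T}$. So $\mathbf X_{\mathcal T}$ is conditionally centered normal with covariance $(1+\|\boldsymbol\beta\|^2)(\mathbf A_{\mathcal T}^\top\mathbf A_{\mathcal T})^{-1}$. The inverse Wishart mean gives the formula for $a$, with $b=\mathbb E\|\boldsymbol\beta\|^2$.

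The same independence gives $\sum_{j\in\mathcal T}\mu_j=\mathbb E\|\mathbf P\mathbf y\|^2=s$, while $\sum_j\mu_j=\mathbb E\|\mathbf A\mathbf X\|^2>s$. Thus every $\mu_j$ is positive.

To compute $b$, choose orthonormal coordinates in the range of $\mathbf I-\mathbf P$, with the first axis along $\mathbf r$. The selected columns have a first row $\boldsymbol\xi^\top$ with $\|\boldsymbol\xi\|^2=Y$. Their other rows form an independent $(M-s-1)\times s$ Gaussian matrix $\mathbf W$. Both are independent of $\|\mathbf r\|^2\sim\chi^2_{M-s}$. With $\boldsymbol\Sigma=\mathbf W^\top\mathbf W$,
$$\boldsymbol\beta=\|\mathbf r\|\,\frac{\boldsymbol\Sigma^{-1}\boldsymbol\xi}{1+\boldsymbol\xi^\top\boldsymbol\Sigma^{-1}\boldsymbol\xi}.$$

By rotation invariance of $\boldsymbol\Sigma$, we may take $\boldsymbol\xi$ along the first axis. Regress the first column of $\mathbf W$ on the others. The coefficient vector $\mathbf w$ and the squared residual $V\sim\chi^2_{M-2s}$ are independent, and $\mathbb E\|\mathbf w\|^2=(s-1)/(M-2s-1)$. The first column of $\boldsymbol\Sigma^{-1}$ is $(1,-\mathbf w)/V$. Hence
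$$\|\boldsymbol\beta\|^2\overset{\text{law}}{=}\|\mathbf r\|^2(1+\|\mathbf w\|^2)\,\frac{Y}{(V+Y)^2},$$
and taking expectations gives (2). ∎

The decisive quantity is $\rho=b/(sa)$. It compares the noise energy that a node sends on its proposals with the noise energy that it sends on its current support.

**Lemma 2:** In the asymptotic regime, $\rho/\lambda\to1/\kappa$.

*Proof.* By (2), $\rho=\frac{M-s-1}{s}\cdot\frac b{1+b}\le M/s$. This settles $\alpha=0$.

Let $\alpha>0$. By (1), $\mathbb EY\le2s\lambda+2s$. The number of the $N-s$ variables that exceed $t^2$ is binomial with mean $\sim s\lambda$, so $Y\ge st^2$ with probability tending to one. Therefore $Y/(2s\lambda)\to1$ in $L^1$. Independently, $(M/V)^2\to1$ in $L^1$.

The product of these two variables dominates $M^2Y/(2s\lambda(V+Y)^2)$, which is thus uniformly integrable. With $z=2/\alpha$, we obtain $b\sim(2s\lambda/M)(1+z)^{-2}$. Consequently
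$$\frac\rho\lambda\to\frac{2}{(1+z)^2+z}=\frac1\kappa.\qquad∎$$

### B. The recurrence

Let $v_j(\pi)$ and $\mu_j(\pi)$ be the averages of $v_j$ and $\mu_j$ over $\mathcal T\sim\pi$. Define $F_\infty(\pi,\mathbf u)$ as the law of $\texttt{supp}(\mathbf Z,s)$, where the entries
$$Z_j\sim\mathcal N\big(\mu_j(\pi)u_j,\ v_j(\pi)\big)$$
are independent. For $k\ge1$, Lemma 1 gives
$$v_j(\pi_k)=b'+(a-b')p_{j,k}.\tag{3}$$
A star marks quantities computed from $\pi^*_{k+1}=F_\infty(\pi_k,\mathbf u)$.

An ordinary central limit theorem is not enough here, because at fixed $d$ its error exceeds the effect of a sufficiently weak signal. We need an error proportional to the gap.

**Theorem 1:** Fix $M,N,s,B$ and $0<\eta\le1/4$. There is $d_0$ such that, for all $d\ge d_0$, $\|\mathbf u\|\le B$, $j\in\mathcal S$ and $k\ge0$,
$$\|\pi_{k+1}-\pi_{k+1}^*\|_1\le\eta,\qquad|g_{j,k+1}-g^*_{j,k+1}|\le\eta\,g^*_{j,k+1},$$
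and
$$c\,(g_{j,k}+u_j^2)\le g^*_{j,k+1}\le C\,(g_{j,k}+u_j^2).\tag{4}$$
In particular, all gaps are nonnegative.

We first prove a lemma. By compactness, every index has inclusion probability at least some $2c_0>0$ under $F_\infty(\pi,\mathbf u)$, for all $\pi$ and all $\|\mathbf u\|\le B$. Let $\mathcal P$ be the convex set of laws on $s$-subsets whose inclusion probabilities are all at least $c_0$. Put $\Delta_d=F_d-F_\infty$.

**Lemma 3:** Let $\epsilon>0$. For all large $d$, all $\pi\in\mathcal P\cup\{\pi_0\}$ and all $\|\mathbf u\|\le B$, we have $\|\Delta_d(\pi,\mathbf u)\|_1\le\epsilon$. Moreover, if $u_i=0$ and $\tau$ swaps the indices $i$ and $j$, then
$$\|\Delta_d(\pi,\mathbf u)-\tau\Delta_d(\pi,\mathbf u)\|_1\le\epsilon\big(\|\pi-\tau\pi\|_1+u_j^2\big).\tag{5}$$

*Proof.* The parameter sets are compact. To prove a uniform limit, it therefore suffices to argue along sequences in which $d\to\infty$ and $(\pi,\mathbf u)$ converges.

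*Step 1: the Gaussian limit.* The likelihood ratio of the $d$ data sets against $\mathbf x=\mathbf 0$ is $\Lambda$, where
$$\log\Lambda=\frac1{\sqrt d}\sum_r\mathbf u^\top\mathbf A_r^\top\mathbf y_r-\frac1{2d}\sum_r\|\mathbf A_r\mathbf u\|^2.$$
Under $\mathbf x=\mathbf 0$, Lemma 1 and Lyapunov's theorem show that $(d^{-1/2}\sum_r\mathbf X_r,\log\Lambda)$ has a jointly normal limit. Its last component has variance $M\|\mathbf u\|^2$ and mean $-M\|\mathbf u\|^2/2$.

In this situation, Le Cam's third lemma [13, Example 6.7] says that the first component has the same limit under the alternative, shifted by its limiting covariance with $\log\Lambda$. That limit is $\mathbf Z$. Since $\mathbf Z$ has a density, $\Delta_d\to0$, uniformly for $\mathbf u$ in any bounded set.

*Step 2: dependence on $u_j$.* Let $\mathbf u^\circ$ be $\mathbf u$ with its $j$th entry set to zero. Let $f_d(z)$ be a fixed entry of $\Delta_d(\pi,\mathbf u)$ with $u_j$ replaced by $z$. Negating column $j$ at every node shows that $f_d$ is even.

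Writing probabilities as integrals against $\Lambda$ extends $F_d$ holomorphically to $|z|<3B$. There,
$$\mathbb E_{\mathbf x=\mathbf 0}|\Lambda|=\big(1-(\operatorname{Im}z)^2/d\big)^{-dM/2}\le C$$
for large $d$. The Gaussian density gives a bounded holomorphic extension of $F_\infty$ as well.

By Step 1 and Vitali's theorem, $f_d\to0$ uniformly on $|z|\le2B$. Apply the maximum principle to the holomorphic function $(f_d(z)-f_d(0))/z^2$. This yields
$$\|\Delta_d(\pi,\mathbf u)-\Delta_d(\pi,\mathbf u^\circ)\|_1=o(1)\,u_j^2.\tag{6}$$

*Step 3: dependence on $\pi\in\mathcal P$.* Fix an output set $\mathcal T'$ and put
$$\phi_d(\mathbf z)=\Pr\Big(\texttt{supp}\big(\mathbf z+d^{-1/2}\textstyle\sum_{r\ge2}\mathbf X_r,\,s\big)=\mathcal T'\Big),\qquad \phi(\mathbf z)=\Pr\big(\texttt{supp}(\mathbf z+\mathbf Z,s)=\mathcal T'\big).$$
The derivative of $F_d(\pi,\mathbf u)(\mathcal T')$ in a direction $\nu$ of total mass zero is $\sum_{\mathcal T}\nu(\mathcal T)K_d(\mathcal T)$, where
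$$K_d(\mathcal T)=d\,\mathbb E\big[\phi_d(\mathbf X^{\mathcal T}/\sqrt d)-\phi_d(\mathbf 0)\big].$$
The means and variances of $\mathbf Z$ are linear in $\pi$. So, with $\mu_n(\mathcal T)$ and $v_n(\mathcal T)$ from Lemma 1, the corresponding coefficient for $F_\infty$ is
$$K_\infty(\mathcal T)=\sum_n\Big[\mu_n(\mathcal T)u_n\,\partial_n\phi(\mathbf 0)+\tfrac12v_n(\mathcal T)\,\partial_n^2\phi(\mathbf 0)\Big].$$
We show that $K_d\to K_\infty$.

For any signal, the noise component $\mathbf P\mathbf e$ does not affect the residual or the proposals. Its only effect on a message is to add $\mathbf A_{\mathcal T}^\dagger\mathbf e$ on $\mathcal T$. Conditionally on everything except these components, $d^{-1/2}\sum_{r\ge2}\mathbf X_r$ is therefore Gaussian, with covariance at least
$$\frac1d\sum_{r\ge2}\min(1,\|\mathbf A_r\|^{-2})\operatorname{diag}(\mathbf 1_{\mathcal T_r}).$$
Since $\pi\in\mathcal P$, Hoeffding's inequality makes this at least $c\mathbf I$, except with probability $O(e^{-cd})$.

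Thus $\phi_d=\tilde\phi_d+O(e^{-cd})$ uniformly, where the derivatives of $\tilde\phi_d$ up to order three are bounded independently of $d$. By Step 1, $\tilde\phi_d\to\phi$ pointwise. By the Arzelà–Ascoli theorem, the first two derivatives converge too.

The likelihood ratio of one node is $1+d^{-1/2}\mathbf u^\top\mathbf A^\top\mathbf y+O(1/d)$ in $L^6$. Lemma 1 and Hölder's inequality then give, under the signal $\mathbf u/\sqrt d$,
$$\sqrt d\,\mathbb EX_n^{\mathcal T}\to\mu_n(\mathcal T)u_n,\qquad \mathbb E[\mathbf X^{\mathcal T}(\mathbf X^{\mathcal T})^\top]\to\operatorname{diag}(v_n(\mathcal T)),\qquad\mathbb E\|\mathbf X^{\mathcal T}\|^{5/2}\le C.$$
Expand $\tilde\phi_d$ to second order at $\mathbf 0$. The remainder is at most $C\min(\|\mathbf z\|^2,\|\mathbf z\|^3)\le C\|\mathbf z\|^{5/2}$, and contributes $O(d^{-1/4})$ to $K_d$. Hence $K_d\to K_\infty$. Integrating along the segment from $\pi$ to $\tau\pi$ gives
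$$\|\Delta_d(\pi,\mathbf u^\circ)-\Delta_d(\tau\pi,\mathbf u^\circ)\|_1=o(1)\,\|\pi-\tau\pi\|_1.\tag{7}$$
For $\pi=\pi_0$, both sides vanish.

Finally, $\tau\mathbf u^\circ=\mathbf u^\circ$, so $\Delta_d(\tau\pi,\mathbf u^\circ)=\tau\Delta_d(\pi,\mathbf u^\circ)$. Now (7) and two uses of (6) give (5). ∎

*Proof of Theorem 1.* The first claim of Lemma 3, with $\epsilon\le\min(\eta,c_0)$, gives the $\ell_1$ bound and keeps $\pi_k$ in $\mathcal P$ for $k\ge1$.

Fix $i\notin\mathcal S$ and let $\tau$ swap $i$ and $j$. We prove the remaining claims by induction, together with
$$\|\pi_k-\tau\pi_k\|_1\le4g_{j,k}.\tag{8}$$
Both sides vanish at $k=0$. Assume (8), and abbreviate $g=g_{j,k}\ge0$, $g^*=g^*_{j,k+1}$ and $\pi^*=\pi^*_{k+1}$.

We have $v_j-v_i=(a-b')g\ge0$, and $Z_i$ is centered. So $|Z_j|$ stochastically dominates $|Z_i|$. If $j\in\mathcal T$ and $i\notin\mathcal T$, the event $\texttt{supp}(\mathbf Z,s)=\mathcal T$ is increasing in $|Z_j|$ and decreasing in $|Z_i|$. Hence $\pi^*(\mathcal T)\ge\pi^*(\tau\mathcal T)$, and summing gives
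$$\|\pi^*-\tau\pi^*\|_1=2g^*.\tag{9}$$

Let $\Theta$ be the $s$th largest of the $|Z_n|$ with $n\ne i$, and let $Q_n(z)=\Pr(|Z_n|>z)$. Then $q^*_{k+1}=\mathbb EQ_i(\Theta)$. The corresponding threshold for $j$ is stochastically smaller than $\Theta$, so
$$g^*\ge\mathbb E\big[Q_j(\Theta)-Q_i(\Theta)\big].\tag{10}$$
The integrand is nonnegative. The means are bounded, and the variances lie in a compact subset of $(0,\infty)$. Differentiating the Gaussian tail therefore gives $Q_j(z)-Q_i(z)\ge c(g+u_j^2)$ for $z\in[1,2]$. Also $\Pr(\Theta\in[1,2])\ge c$. This proves the lower bound in (4).

The upper bound holds because $g^*$ is a smooth function of the mean and variance of $Z_j$, is even in the mean, and vanishes at $(0,v_i)$.

Now also require $\epsilon\le c\eta/4$, with $c$ from (4). By (8), the right side of (5) is at most $\eta g^*$. For any signed measure $\nu$, the marginals at $j$ and $i$ differ by at most $\|\nu-\tau\nu\|_1$. Hence $|g_{j,k+1}-g^*|\le\eta g^*$. By (9),
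$$\|\pi_{k+1}-\tau\pi_{k+1}\|_1\le(2+\eta)g^*\le4g_{j,k+1},$$
which closes the induction. ∎

The next result shows that an exchange multiplies a small gap by about $\kappa$ times the fraction of the support that is still missing. Call $j\in\mathcal S$ *locked* at time $k$ if $g_{j,k}\ge\lambda^3\bar p$. Put $\zeta=3\sqrt{s/N}\,\log N$.

**Corollary 1:** In the asymptotic regime, take $\eta=N^{-2}$ and $d\ge d_0$. For large $N$ and $k\ge1$ the following hold, with $o(1)$ terms uniform in $d$, $k$ and $\mathbf x$.

(i) Fix $0<\kappa'<\kappa$. If $j$ is not locked at time $k$, then
$$g_{j,k+1}\ge\kappa'\big(1-R_{k+1}-o(1)\big)g_{j,k}.$$

(ii) If $\kappa>1$ and $j$ is locked at time $k$, then it stays locked, and $p_{j,k'}\ge1-\zeta$ for all $k'\ge k+2$.

(iii) If $\alpha>0$, then
$$g_{j,k+1}\le\big(\kappa(1-R_{k+1})+o(1)\big)g_{j,k}+C(g_{j,k}^2+u_j^2).$$

*Proof.* Keep the notation of the last proof, and put $w=g/\bar p$, $\sigma_n^2=v_n(\pi_k)$ and $q^*=q^*_{k+1}$. By Theorem 1, it suffices to estimate the starred quantities. Since $(N-s)q_{k+1}=s(1-R_{k+1})$,
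$$q^*/\bar p=1-R_{k+1}+o(1).$$
The gaps are nonnegative, so $q_k\le\bar p$ and $\sigma_i^2\le(sa+b)/N$. By (3),
$$\frac{\sigma_j^2}{\sigma_i^2}\ge1+hw,\qquad h=\frac{s(a-b')}{sa+b}=\frac{1-\rho s/(N-s)}{1+\rho}.\tag{11}$$
Lemma 2 gives $\lambda h\to\kappa$.

(i) Let $U=Q(\Theta/\sigma_i)$, so that $\mathbb EU=q^*$. Every $|Z_n|$ stochastically dominates $|Z_i|$. Thus $U$ is stochastically at most the $s$th smallest of $N-1$ independent uniform variables. It follows that
$$\mathbb EU^2\le\frac{s(s+1)}{N(N+1)}\le2\bar p^2,\qquad \mathbb E[U;\,U>\lambda\bar p]\le\frac{2\bar p}{\lambda}.$$
When $U\le\lambda\bar p$, we have $\Theta/\sigma_i\ge t$. Use (10), (11), the bound $Q_j(z)\ge Q(z/\sigma_j)$, and the monotonicity of $Q(z)e^{z^2/2}$ to get
$$g^*\ge\Big(q^*-\frac{2\bar p}\lambda\Big)_+\Big[\exp\Big(\frac{t^2}2\cdot\frac{hw}{1+hw}\Big)-1\Big].$$

For large $N$ we have $h\ge2\kappa'/t^2$. With $z=\kappa'w\le\kappa'\lambda^3$, the exponent is then at least $(1/z+2/t^2)^{-1}$. The function $1/\log(1+z)-1/z$ is positive and continuous, tends to $1/2$ at zero, and is asymptotic to $1/\log z$ at infinity. On $(0,\kappa'\lambda^3]$ it therefore exceeds $2/t^2$ for large $N$. So the exponent is at least $\log(1+z)$, and the bracket is at least $\kappa'w$. This proves (i).

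(ii) Index $j$ is omitted only if some $n\notin\mathcal S$ has $|Z_n|\ge|Z_j|$. Compare both magnitudes with $2\sigma_i\sqrt{\log N}$. Since $h\ge1/\lambda$, (11) gives
$$1-p_{j,k+1}\le2\sqrt{\lambda\log N/w}+1/N+\eta.$$
For $w\ge\lambda^3$ this is $o(1)$, because $\lambda\ge(1-\gamma)\log N$. Thus $g_{j,k+1}\ge1/2$, and $j$ stays locked. From then on $w\ge1/(2\bar p)$, and the same bound is at most $\zeta$.

(iii) Expand $g^*$ about the point where $Z_j$ has mean $0$ and variance $\sigma_i^2$. At that point put $G=Z_j/\sigma_i$, and let $I_n$ indicate that $n$ is selected. Then
$$q^\circ\triangleq\mathbb EI_j=\mathbb EI_i\le q^*+C(g+u_j^2).$$
The derivative of $g^*$ in the variance is
$$\frac{\mathbb E[(G^2-1)(I_j-I_i)]}{2\sigma_i^2}\le\frac{\mathbb E[G^2I_j]}{2\sigma_i^2}\le\frac{\lambda q^\circ+\bar p}{\sigma_i^2},$$
where the last step uses (1). Also $(\sigma_j^2-\sigma_i^2)/\sigma_i^2\le ag/b'\le g/(\bar p\rho)$. Since $g^*$ is even in the mean, Taylor's theorem gives
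$$g^*\le\frac{\lambda q^*/\bar p+1}{\rho}\,g+C(g^2+u_j^2).$$
Lemma 2 completes the proof. ∎

### C. Main result

Define
$$R(\alpha)=1-\frac1\kappa=\frac{4+6\alpha-\alpha^2}{4+6\alpha+\alpha^2}.$$

**Theorem 2:** Fix $B,\varepsilon>0$ and consider the asymptotic regime. For every large $N$ there is $d_0$, independent of the signal, such that the following hold for all $d\ge d_0$ and $0<\|\mathbf x\|^2\le B^2/d$.

(a) *No wall.* Let $\alpha<3+\sqrt{13}$. For every signal,
$$R_k\ge R(\alpha)-\varepsilon\qquad\text{for all }k\ge k^*=C\log\Big(2+\frac1{d\,x_{\min}^2}\Big).$$
If the nonzero entries have equal magnitudes, then $R_k\ge1-\zeta$ for $k\ge k^*$. In that case $\hat{\mathcal T}_{l,k}=\mathcal S$ with probability at least $1-s\zeta$, which tends to one when $\gamma<1/3$.

(b) *Sharpness.* Let $0<\alpha<3+\sqrt{13}$. There are signals of arbitrarily low SNR for which $R_k\le R(\alpha)+\varepsilon+1/s$ for all $k$.

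(c) *Wall.* Let $\alpha>3+\sqrt{13}$. For every signal,
$$R_k\le s/N+Cd\,\|\mathbf x\|^2\qquad\text{for all }k.$$

*Proof.* In (a) and (b) we may assume $\varepsilon<R(\alpha)$. Note that an unlocked index has $p_{j,k}\le(\lambda^3+1)\bar p=o(1)$.

(a) Call time $k$ *low* if $R_k\le R(\alpha)-\varepsilon/2$. Choose a finite $\kappa'<\kappa$ with $\kappa'(1/\kappa+\varepsilon/2)>1$. By Corollary 1(i), there is a fixed $\Gamma>1$ such that $g_{j,k+1}\ge\Gamma g_{j,k}$ whenever $j$ is unlocked at time $k$ and time $k+1$ is low.

By Theorem 1, $g_{j,1}\ge c\,d\,x_{\min}^2$. Let $K$ be the least positive integer with $\Gamma^Kc\,d\,x_{\min}^2\ge1$. If times $2,\dots,K+1$ are all low, then all of $\mathcal S$ is locked at time $K+1$, and time $K+3$ is not low. So in every case some time $k_1\le K+3$ is not low.

At time $k_1$, a fraction at least $R(\alpha)-\varepsilon/2-o(1)$ of $\mathcal S$ is locked. Corollary 1(ii) gives the first claim for $k\ge K+5$. For equal magnitudes, symmetry makes all gaps equal, so all of $\mathcal S$ is locked at time $k_1$. This gives $R_k\ge1-\zeta$, and a union bound gives exact recovery.

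(c) Since $\kappa<1$, Corollary 1(iii) gives
$$g_{j,k+1}\le\theta g_{j,k}+C_1(g_{j,k}^2+u_j^2)\tag{12}$$
with a fixed $\theta<1$. By Theorem 1, we may choose $C_1$ so that this holds for $k=0$ too. Under (12), a gap cannot leave $[0,\bar g]$ provided that
$$\frac{2C_1u_j^2}{1-\theta}\le\bar g\le\frac{1-\theta}{2C_1}.\tag{13}$$
If this range is nonempty, its left endpoint gives $g_{j,k}\le Cu_j^2$ for all $k$. Otherwise $u_j^2\ge c$, and the same bound is trivial. Since $q_k\le s/N$, the claim follows.

(b) Let $n=\lceil s(R(\alpha)+\varepsilon/2)\rceil$. If $n\ge s$ there is nothing to prove. Otherwise give $n$ *strong* entries of $\mathbf u$ a common, arbitrarily small positive value. Give the other $s-n$ *weak* entries a value $u'>0$, to be chosen much smaller. Define $K$ as in (a), using the strong value.

By Theorem 1, the weak gaps at times up to $K+2$ tend to zero with $u'$. For small $u'$, each of these times is therefore low unless the strong indices are locked. As in (a), the strong indices are locked by time $K+1$.

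For $k\ge K+2$ it follows that
$$\kappa(1-R_{k+1})\le\kappa\big(1-(1-\zeta)n/s\big)\le1-\kappa\varepsilon/2+o(1).$$
By Corollary 1(iii), the weak gaps satisfy (12) from time $K+2$ on, with some $\theta<1$. Choose $0<\bar g\le\bar p$ below the right endpoint in (13). Then choose $u'$ so small that (13) holds and the weak gaps are at most $\bar g$ up to time $K+2$. They remain at most $\bar g$ forever. Hence $R_k\le n/s+2\bar p$ for all $k$. ∎

*Remark:* The guaranteed fraction is $9/11$ at $\alpha=1$, $3/5$ at $\alpha=2$ and $1/19$ at $\alpha=6$. The wall appears at $\alpha\approx6.606$. When $M=o(s\log(N/s))$, even for $M=2s+3$, NGP finds almost the whole support of every signal in the low-SNR range.

## III. Discussion

### A. Why more measurements hurt

At very low SNR, each average formed by NGP is almost pure noise. By (3), however, this noise is larger on indices that many neighbors already hold, so those indices are more likely to be selected again. The signal supplies an initial advantage of order $u_j^2$, which the noise amplifies when $\kappa>1$.

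Fresh proposals dilute this feedback, in proportion to $\rho$. When $M$ is small, the proposed columns are strongly aligned with the residual and with each other. Least squares then shrinks their coefficients, as the term $Y$ in the denominator of (2) shows. Additional measurements remove this shrinkage.

### B. The hypothesis of [1] puts NGP behind the wall

Take the $3s$ largest magnitudes in the first row of $\mathbf A_l$, and let $\mathbf z$ be that row restricted to these entries and normalized. As in Lemma 2, $\|\mathbf A_l\mathbf z\|^2/M\to1+6/\alpha$ in probability. The condition $\delta_{3s}(\mathbf A_l/\sqrt M)<0.362$ thus forces $\alpha>16.5$. Gaussian nodes covered by the guarantee of [1] therefore fall under Theorem 2(c).

### C. Number of information exchanges

After $k$ exchanges, the output of any algorithm at a node depends on at most $2d^k$ data sets. Their Kullback–Leibler divergence from pure noise is at most $d^kM\|\mathbf x\|^2$. For a uniformly random support, Pinsker's inequality gives
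$$R_k\le s/N+\sqrt{d^kM\|\mathbf x\|^2/2}.$$
For binary signals, the order $\log(1/\mathrm{SNR})$ in Theorem 2(a) is therefore optimal among all algorithms. The case $k=1$ shows that NGP succeeds at SNRs where the raw data of an entire neighborhood would be useless.

### D. Removing the wall

**Corollary 2:** Suppose that each node multiplies the entries of its message on $\mathcal J$ by a fixed $\omega\in(0,1/\sqrt2)$. Then Theorem 2(a) holds for every $\alpha\in[0,\infty]$, with $R(\alpha)$ replaced by $1-\omega^2/\kappa\ge1-2\omega^2$.

*Proof.* In Lemma 1, $a$ is unchanged, the proposal energy $b$ becomes $\omega^2b$, and every $\mu_j$ stays positive. The symmetries and the Gaussian component used in Lemma 3 are unaffected. So $\rho$ becomes $\omega^2\rho$, and the proofs apply with $\kappa/\omega^2$ in place of $\kappa$. This exceeds one because $\kappa\ge1/2$. ∎

### E. Scope

The degree $d_0$ comes from a compactness argument and may be very large, so the results do not predict the degree-five simulations of [1]. Undirected links, self-loops and the boundary case $\alpha=3+\sqrt{13}$ are not covered. The results concern the support only, since amplitudes refitted at one node remain dominated by noise.

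## IV. Conclusion

Although an NGP node remembers only $s$ indices, a directed tree-like network of fixed large degree can use them to accumulate arbitrarily weak evidence. It does so below $(3+\sqrt{13})\,s\log(N/s)$ Gaussian measurements per node, and it meets an SNR wall above that number. Damping the newly proposed entries removes the wall.
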